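# Cube-Root Bayes Regret for Mixed-Effect Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-effect contextual bandit, the parameters of many actions are tied together by a few shared effects. Aouali, Kveton and Katariya (2023) proposed mixed-effect Thompson sampling (meTS) for this model and proved an $O(\sqrt n\log n)$ bound on its $n$-round Bayes regret. We find the exact worst-case rate of meTS when the contexts are an arbitrary sequence fixed in advance. If the contexts have comparable lengths, the regret is $O(n^{1/3}(\log\log n)^{2/3})$. In dimension at least three, meTS attains this rate for every prior in the model, including the iterated logarithm, and no policy can guarantee $o(n^{1/3})$. The leading constant is tight in the worst case, up to a polylogarithmic factor in the number of actions. If the contexts are only bounded, the regret is $O(\sqrt n)$, which is optimal.

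## 1 INTRODUCTION

An agent in a *contextual bandit* repeatedly sees a context, chooses one of $K$ actions, and observes a noisy reward for that action (Lattimore and Szepesvári, 2020). *Thompson sampling* chooses the action that is best under a draw from the posterior (Thompson, 1933; Russo and Van Roy, 2014). Aouali et al. (2023) made this efficient for large $K$ by linking the $d$-dimensional action parameters through $L$ shared *effect parameters*. Their main theorem bounds the Bayes regret of the resulting algorithm, meTS, by $O(\sqrt n\log n)$.

That theorem assumes no context distribution. The later Bayesian analyses that we know with this property also give at least $\sqrt n$. Faster rates are known when the action set never changes, or when the contexts are i.i.d. and satisfy a margin condition (Section 5). Many problems fit neither case, as two examples show.

**Drifting audiences:** The users of a recommender system change with the hour and the season. Their embeddings are normalized, but they are neither independent nor identically distributed.

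**Scheduled trials:** A clinical trial enrolls one cohort after another. Patient features vary systematically over time, following a schedule set before any outcome is observed.

In both examples, the contexts are arbitrary but do not react to the rewards. We show that the right exponent of $n$ is then $1/3$.

Our contributions are as follows. **1)** On every fixed sequence of normalized contexts, we bound the Bayes regret of unmodified meTS by $O(n^{1/3}(\log\log n)^{2/3})$. The bound holds for all $n$ and has separate action and effect terms. **2)** On every fixed sequence of bounded contexts, we improve $O(\sqrt n\log n)$ to the optimal $O(\sqrt n)$. **3)** For $d\ge3$, we prove a lower bound for meTS that matches the first rate, and an $\Omega(n^{1/3})$ lower bound for all policies. **4)** We show that the regret can be $\Omega(\sqrt n)$ if the contexts may be very short or may react to the history. Thus neither assumption in the first result can be dropped.

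## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_V=\sqrt{x^\top Vx}$. The symbol $\preceq$ is the positive semi-definite order, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.1 Mixed-Effect Linear Bandit

We use the model in Theorem 1 of Aouali et al. (2023). There are $K\ge2$ actions. Action $i$ has known mixing weights $b_i\in\mathbb R^L$, and $\Gamma_i=b_i^\top\otimes I_d$. For known $\mu_\Psi\in\mathbb R^{Ld}$ and $\sigma_\Psi,\sigma_0,\sigma>0$,

$$
\begin{aligned}
\Psi_*&\sim\mathcal N(\mu_\Psi,\sigma_\Psi^2I_{Ld}),\\
\theta_{*,i}\mid\Psi_*&\sim\mathcal N(\Gamma_i\Psi_*,\sigma_0^2I_d)\quad\text{independently for }i\in[K],\\
Y_t&=X_t^\top\theta_{*,A_t}+\text{independent }\mathcal N(0,\sigma^2)\text{ noise}.
\end{aligned}\tag{1}
$$

Here $X_t\in\mathbb R^d$, $A_t\in[K]$ and $Y_t$ are the context, action and reward in round $t$. We let $\Theta_*=(\theta_{*,i})_{i\in[K]}$ and $\kappa_b=\max_i\|b_i\|^2$.

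The sequence $X_1,\dots,X_n$ is deterministic and otherwise arbitrary. We call it *bounded* if $\|X_t\|^2\le\kappa_x$ for all $t$, and *normalized* if $\kappa_x/4\le\|X_t\|^2\le\kappa_x$ for all $t$. By conditioning, our upper bounds also cover any context process that is independent of the parameters, the noise and the agent's randomization.

### 2.2 Notion of Optimality

Let $f_{t,i}=X_t^\top\theta_{*,i}$ and $A_{t,*}=\arg\max_if_{t,i}$. The regret in round $t$ and the *Bayes regret* are

$$
\Delta_t=f_{t,A_{t,*}}-f_{t,A_t},\qquad\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Delta_t .
$$

Asymptotic notation refers to $n\to\infty$ with the model fixed.

## 3 ALGORITHM

Let $H_t$ be the history before round $t$. In that round, meTS does the following.

1. It draws $\Psi_t$ from the posterior of $\Psi_*$ given $H_t$.
2. For each $i$, it independently draws $\theta_{t,i}$ from the posterior of $\theta_{*,i}$ given $H_t$ and $\Psi_*=\Psi_t$.
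3. It takes $A_t=\arg\max_if'_{t,i}$, where $f'_{t,i}=X_t^\top\theta_{t,i}$.

This is exact posterior sampling. Given $H_t$, the vectors $(f_{t,i})_i$ and $(f'_{t,i})_i$ are therefore i.i.d. and Gaussian. We need only the posterior covariances.

**Proposition 1** (Aouali et al., 2023, Section 3.2 and Appendix D.2). *The covariance $\tilde\Sigma_{t,i}$ of $\theta_{*,i}$ given $(H_t,\Psi_*)$ and the covariance $\bar\Sigma_t$ of $\Psi_*$ given $H_t$ satisfy*

$$
\tilde\Sigma_{t,i}^{-1}=\sigma_0^{-2}I_d+\sigma^{-2}\!\!\sum_{t'<t:\,A_{t'}=i}\!\!X_{t'}X_{t'}^\top,\qquad
\bar\Sigma_t^{-1}=\sigma_\Psi^{-2}I_{Ld}+\sum_{i=1}^K\Gamma_i^\top\big(\sigma_0^{-2}I_d-\sigma_0^{-4}\tilde\Sigma_{t,i}\big)\Gamma_i .
$$

*The variance of $f_{t,i}$ given $H_t$ is $w_{t,i}^2=\tilde w_{t,i}^2+\bar w_{t,i}^2$, where*

$$
\tilde w_{t,i}=\|X_t\|_{\tilde\Sigma_{t,i}},\qquad\bar w_{t,i}=\sigma_0^{-2}\|\Gamma_i^\top\tilde\Sigma_{t,i}X_t\|_{\bar\Sigma_t}.
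$$

We call $\tilde w_{t,i}$ the *action width* and $\bar w_{t,i}$ the *effect width*.

## 4 ANALYSIS

We first give the upper bounds and then the lower bounds. After that, we discuss the role of the effects and outline the proof.

### 4.1 Main Result

Define the signal-to-noise ratios $s_0=\sqrt{\kappa_x}\,\sigma_0/\sigma$ and $s_\Psi=\sqrt{\kappa_x\kappa_b}\,\sigma_\Psi/\sigma$.

**Theorem 1.** *For every $n\ge1$ and every normalized context sequence, meTS satisfies*

$$
\mathcal{BR}(n)\le C(\log K)^{5/6}\Big(\frac{n}{\sqrt{\kappa_x}\,\sigma_0}\Big)^{1/3}\big(\mathcal R^{\rm A}(n)+\mathcal R^{\rm E}\big)^{2/3}+C\,\mathcal W(n),\tag{2}
$$

*where*

$$
\begin{aligned}
\mathcal R^{\rm A}(n)&=\sigma^2dK\log\!\big(dK(1+s_0^2)\log(e+ns_0^2)\big),\\
\mathcal R^{\rm E}&=\sigma^2dL\log\Big(1+\frac{K\kappa_b\sigma_\Psi^2}{L\sigma_0^2}\Big),\\
\mathcal W(n)&=\sigma d\,(Ks_0+Ls_\Psi)\log^{3/2}\!\big(Kn(1+s_0)(1+s_\Psi/s_0)\big).
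\end{aligned}
$$

The action term $\mathcal R^{\rm A}(n)$ grows as $\log\log n$, the effect term $\mathcal R^{\rm E}$ is constant, and the burn-in term $\mathcal W(n)$ is polylogarithmic. Hence $\mathcal{BR}(n)=O(n^{1/3}(\log\log n)^{2/3})$.

Our second bound uses the same norm assumption as Aouali et al. (2023).

**Theorem 2.** *For every $n\ge1$ and every bounded context sequence, meTS satisfies*

$$
\mathcal{BR}(n)\le C(\log K)^{5/6}\sqrt{n\,\mathcal R_*}+C\,\mathcal W(n),
$$

*where $\mathcal R_*=\sigma^2dK\log\big(dK(1+s_0^2)\big)+(1+s_0^2+s_\Psi^2)\,\mathcal R^{\rm E}$ does not depend on $n$.*

### 4.2 Lower Bounds

In this section, a policy may know the model, the horizon and the whole context sequence.

**Theorem 3.** *Let $d\ge3$.*

*(a) For every model (1), there is $c_0>0$ such that the following holds for all large $n$. On some sequence of unit-norm contexts, every policy has*

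$$\mathcal{BR}(n)\ge c_0\,n^{1/3}.$$

*On some sequence of unit-norm contexts, meTS has*

$$\mathcal{BR}(n)\ge c_0\,n^{1/3}(\log\log n)^{2/3}.$$

*(b) For any $K\ge2$ and $\sigma,\sigma_0,\sigma_\Psi>0$, there is a model with $L=2$ and $\kappa_b\sigma_\Psi^2\le\sigma_0^2$ in which one can take $c_0=c\,(dK)^{2/3}\sigma^{4/3}\sigma_0^{-1/3}$.*

**Corollary 1.** *For every model (1) with $d\ge3$, the supremum of the Bayes regret of meTS over unit-norm context sequences is $\Theta\big(n^{1/3}(\log\log n)^{2/3}\big)$.*

For $\kappa_x=1$, the asymptotic constant in (2) is $C(\log K)^{5/6}(dK)^{2/3}\sigma^{4/3}\sigma_0^{-1/3}$. By part (b), only the factor $C(\log K)^{5/6}$ can be improved in a bound that holds for all prior means. The next result shows that Theorem 2 is optimal in $n$, and that Theorem 1 needs both of its assumptions on the contexts.

**Proposition 2.** *(a) In every model, if $X_t=\mathbf e_1/\sqrt n$ for all $t$, then every policy has Bayes regret $\Omega(\sqrt n)$. (b) If $K=2$, $d\ge2$, and unit-norm contexts may be chosen as functions of the history, then every policy can be forced to have Bayes regret $\Omega(\sqrt n)$.*

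The proof of Aouali et al. (2023) also applies to history-dependent contexts. Our upper bounds do not cover that case.

### 4.3 Benefits of Structure

In (2), uncertainty about the effects is charged to the $L$ effects rather than to the $K$ actions. Its only polynomial contribution is the term $Ls_\Psi$ in $\mathcal W(n)$. For independent actions with the same largest marginal variance, $Ks_0+Ls_\Psi$ would be replaced by $K\sqrt{s_0^2+s_\Psi^2}$.

For $L\le K$, and up to logarithms, the first term of (2) is

$$
\sigma\sqrt{dKn}\cdot\Big(\frac{dK}{ns_0^2}\Big)^{1/6}.
$$

The polynomial gain thus starts at $ns_0^2\approx dK$, when there are enough data to learn how the actions deviate from their effects. For shorter horizons, the bound of Aouali et al. (2023) can be smaller.

### 4.4 Sketch of the Regret Proof

The context $X_t$ is fixed before $\Theta_*$ is drawn. Therefore, the two best actions are within $\epsilon$ of each other with probability $O(\epsilon)$, and mistakes smaller than $\epsilon$ cost $O(n\epsilon^2)$ in total. A mistake of size $u$ usually requires the taken action to have a width of order $u$ (Lemma 3). The standard potential argument allows $O(u^{-2}\log n)$ such rounds. Balancing the two costs gives $n^{1/3}(\log n)^{2/3}$.

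Most of the work goes into replacing $\log n$ by $\log\log n$. We need to count only the *near ties* of an action, which are the rounds where it is suboptimal by a small amount. This takes three steps.

First, meTS observes an action almost as well as an oracle that takes it whenever it is optimal (Lemma 4).

Second, consider a near tie in round $t$. Moving the action parameter orthogonally to $X_t$ preserves this near tie. However, it quickly turns earlier near ties in other directions into rounds where the action is optimal. As a result, the design matrix of the optimal rounds typically dominates a large multiple of that of the distant near ties. The multiple grows with the angle from $X_t$ (Lemma 5).

Third, we prove a multiscale potential lemma for sequences with this domination property (Lemma 6). Up to a fixed unit, all angles between $R^2$ and $R^4$ together account for only $O(d/u^2)$ rounds. There are $O(\log\log n)$ such ranges.

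For the lower bound, the contexts drift slowly across a decision boundary. Locating the boundary to accuracy $\epsilon$ before reaching it costs about $1/\epsilon$, while missing it costs about $n\epsilon^2$. Against meTS, we interleave $M\asymp\log\log n$ such drifts at doubly exponential distances. It pays $(n/M)^{1/3}$ for each of them.

## 5 RELATED WORK

The closest work is Aouali et al. (2023), which builds on Hong et al. (2022). The model, the algorithm, the variance decomposition and the telescoping argument for the effects come from these papers. The thesis of Aouali (2026) gives a $\tilde O(\sqrt n)$ bound for meTS in terms of an effective number of actions.

Several analyses sharpen square-root Bayes regret bounds. Kalkanlı and Özgür (2020) obtain $O(\sqrt{n\log n})$ in Gaussian linear bandits, and Guan and Xiong (2024) obtain this rate for hierarchical Thompson sampling. Takeno et al. (2024) avoid a horizon-dependent confidence factor on finite domains, and we use the same idea for very short contexts in Theorem 2. Neu et al. (2022) handle adversarial contexts with a lifted information ratio. Zhu et al. (2026) separate the cost of a diffuse prior into an additive burn-in term, which is also the form of (2).

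Lai (1987) and Atsidakou et al. (2023) prove polylogarithmic Bayes regret by integrating gap-dependent bounds over the prior. We borrow the idea that the prior makes small gaps unlikely. Their action sets are fixed, and Theorem 3 rules out such rates for arbitrary contexts. Margin conditions give fast rates for i.i.d. contexts (Goldenshluger and Zeevi, 2013; Bastani et al., 2021), and splitting rounds by their gap is standard in that setting (Papini et al., 2021). Our margin bound adapts the Gaussian perimeter argument of Nazarov (2003).

Counting rounds with a large width is a known use of the elliptical potential (Abbasi-Yadkori et al., 2011; Gales et al., 2022). Li et al. (2019) show that the logarithm in this potential is unavoidable in general, and use contexts of growing scale in a minimax lower bound. To our knowledge, the cube-root rates for this model, the shift argument in Lemma 5 and the multiscale count in Lemma 6 are new.

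## 6 CONCLUSIONS

For contexts fixed in advance, the worst-case Bayes regret of meTS is $\Theta(\sqrt n)$ when they are bounded. It is $\Theta(n^{1/3}(\log\log n)^{2/3})$ when they are normalized and $d\ge3$. We leave open whether another policy can remove the iterated logarithm, the exact power of $\log K$, and the exact rates for normalized contexts with $d\le2$.

---

# Supplementary Materials

## ORGANIZATION

Appendix A collects standard facts. Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 3 and Proposition 2.

## A PRELIMINARIES

We use the following facts.

**(a)** If $V\succ0$, then $\det(V+zz^\top)=(1+\|z\|_{V^{-1}}^2)\det V$ and $zz^\top\preceq\|z\|^2_{V^{-1}}V$.

**(b)** If $0\prec V\preceq V'$, then $V'\preceq(\det V'/\det V)\,V$. This holds because all eigenvalues of $V^{-1/2}V'V^{-1/2}$ are at least one.

**(c)** For $y\ge0$, $\log(1+y)\ge y/(1+y)$.

**(d)** The standard normal density $\varphi$ and upper tail $\bar\Phi$ satisfy the Mills ratio bound $\varphi(y)\le(1+\max\{y,0\})\bar\Phi(y)$. Any standard normal variables $Z_1,\dots,Z_K$ satisfy $\mathbb E\max_iZ_i^2\le C\log K$.

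**(e)** For probability measures $\mathbb P,\mathbb P'$ and an event $\mathcal E$, we have $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$. This is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2).

Since $\tilde\Sigma_{t,i}\preceq\sigma_0^2I_d$ and $\bar\Sigma_t\preceq\sigma_\Psi^2I_{Ld}$, Proposition 1 gives

$$
\tilde w_{t,i}\le\sigma_0\|X_t\|,\qquad\bar w_{t,i}\le\sqrt{\kappa_b}\,\sigma_\Psi\|X_t\|.\tag{3}
$$

The next lemma is the telescoping argument of Aouali et al. (2023, Appendix D.4).

**Lemma 1.** *Let $\gamma_{\rm E}=\mathcal R^{\rm E}/\sigma^2$. For any contexts and actions,*

$$
\sum_{t=1}^n\log\Big(1+\frac{\bar w_{t,A_t}^2}{\sigma^2+\tilde w_{t,A_t}^2}\Big)\le\gamma_{\rm E}.
$$

*Proof.* Let $z=\sigma_0^{-2}\Gamma_{A_t}^\top\tilde\Sigma_{t,A_t}X_t$. The Sherman–Morrison formula gives $\bar\Sigma_{t+1}^{-1}-\bar\Sigma_t^{-1}=zz^\top/(\sigma^2+\tilde w_{t,A_t}^2)$. By (a), the sum equals $\log\det(\sigma_\Psi^2\bar\Sigma_{n+1}^{-1})$. This matrix has trace at most $dL+dK\kappa_b\sigma_\Psi^2/\sigma_0^2$. The inequality of arithmetic and geometric means finishes the proof. ∎

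## B REGRET PROOFS

### B.1 Problem Reformulation

We prove a version of Theorem 1 for a subset of the rounds.

**Theorem 4** (General version of Theorem 1). *Fix any contexts $X_1,\dots,X_n$, a number $\kappa_x>0$, and a deterministic set $T\subseteq[n]$ such that $\kappa_x/4\le\|X_t\|^2\le\kappa_x$ for $t\in T$. Then $\mathbb E\sum_{t\in T}\Delta_t$ is at most the right-hand side of (2).*

Divide the contexts by $\sqrt{\kappa_x}$, divide the rewards by $\sigma$, and multiply the parameters by $\sqrt{\kappa_x}/\sigma$. This leaves the actions of meTS unchanged and divides both sides of the claim by $\sigma$. Through Appendix B.5, we therefore assume

$$
\sigma=\kappa_x=1,\qquad\sigma_0=s_0,\qquad\sqrt{\kappa_b}\,\sigma_\Psi=s_\Psi .
$$

In these sections, all round indices range over $T$. Exact ties between actions have probability zero in these rounds. Define

$$
g_{t,i}=f_{t,i}-\max_{j\ne i}f_{t,j},\qquad\gamma_{\rm A}=d\log(e+ns_0^2),\qquad\Lambda=\log\big(dK(1+s_0^2)\log(e+ns_0^2)\big).
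$$

Then $\max_ig_{t,i}$ is the gap between the two best actions, $\gamma_{\rm A}\ge1$, and $\Lambda\ge\log K\ge\log2$.

### B.2 From Regret to Near Ties

**Lemma 2** (Margin). *For $u>0$ and $i\ne j$,*

$$
\mathbb P(-u\le g_{t,i}<0)\le\frac u{s_0},\qquad
\mathbb P(|f_{t,i}-f_{t,j}|\le u)\le\frac{2u}{s_0},\qquad
\mathbb P\big(\max_ig_{t,i}\le u\big)\le\frac{Cu\sqrt{\log K}}{s_0}.
$$

*Proof.* Given $\Psi_*$ and the other action parameters, $f_{t,i}$ is Gaussian with standard deviation at least $s_0/2$. Its density is thus at most $1/s_0$, which proves the first two claims.

Let $b=\sqrt{2\log K}$. We have $\varphi(y)\le(1+b)\bar\Phi(y)+1/K$ for all $y$, by (d) when $y\le b$ and by $\varphi(b)\le1/K$ otherwise. Integrating this under the same conditioning, and using that $\bar\Phi$ decreases, we get

$$
\mathbb P(0\le g_{t,i}\le u)\le\frac{2u}{s_0}\Big((1+b)\,\mathbb P(g_{t,i}\ge0)+\frac1K\Big).
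$$

The third claim follows by summing over $i$, since $\sum_i\mathbb P(g_{t,i}\ge0)=1$. ∎

Define the symmetrized regret

$$
D_t=(f_{t,A_{t,*}}-f_{t,A_t})+(f'_{t,A_t}-f'_{t,A_{t,*}}).
$$

Both terms are non-negative and have the same law. Thus $\Delta_t\le D_t$ and $\mathbb E\Delta_t=\frac12\mathbb ED_t$. Moreover, $D_t>0$ implies $\Delta_t>0$ almost surely.

**Lemma 3.** *For $u>0$ and $a\ge4\sqrt{\log4}$,*

$$
\mathbb P(u<D_t\le2u)\le2\,\mathbb P\big(0<\Delta_t\le2u,\ w_{t,A_t}>u/a\big)+\frac{6K^2e^{-a^2/16}u}{s_0}.
$$

*Proof.* Exchanging $f_t$ and $f'_t$ preserves their joint law given $H_t$, preserves $D_t$, and exchanges $A_t$ with $A_{t,*}$. So the first term bounds the part of the event on which $\max\{w_{t,A_t},w_{t,A_{t,*}}\}>u/a$.

For the remaining part, fix $i\ne j$ and a history with $w_{t,i},w_{t,j}\le u/a$. Let $\xi=f_{t,i}-f_{t,j}$ and $\xi'=f'_{t,i}-f'_{t,j}$. If $(A_{t,*},A_t)=(i,j)$, then $\xi\ge0\ge\xi'$ and $D_t=\xi-\xi'$. In that case, $u<D_t\le2u$ implies $|\xi+\xi'|\le2u$ and $\xi-\xi'>u$.

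Given $H_t$, the variables $\xi$ and $\xi'$ are i.i.d. Gaussian with standard deviation at most $2u/a$. Their sum and difference are therefore independent, and $\mathbb P(\xi-\xi'>u\mid H_t)\le q:=e^{-a^2/16}\le1/4$. In particular, $\mathbb P(|\xi-\xi'|\le u\mid H_t)\ge1/2$. It follows that

$$
\begin{aligned}
\mathbb P(|\xi+\xi'|\le2u,\ \xi-\xi'>u\mid H_t)&\le2q\,\mathbb P(|\xi+\xi'|\le2u,\ |\xi-\xi'|\le u\mid H_t)\\
&\le2q\,\mathbb P(|\xi|\le3u/2\mid H_t).
\end{aligned}
$$

Now take expectations, apply Lemma 2, and sum over the pairs $(i,j)$. ∎

### B.3 Information Collected Before a Near Tie

Fix an action $i$, and write $g_t=g_{t,i}$ and $\lambda=s_0^{-2}$. We compare the design matrices of the rounds where $i$ is taken and of those where it is optimal:

$$
V_t=\lambda I_d+\sum_{t'<t:\,A_{t'}=i}X_{t'}X_{t'}^\top,\qquad V_t^*=\lambda I_d+\sum_{t'<t:\,g_{t'}\ge0}X_{t'}X_{t'}^\top .
$$

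Rounds outside $T$ can only increase $\tilde\Sigma_{t,i}^{-1}$. Together with (a), this gives

$$
\tilde w_{t,i}\le\|X_t\|_{V_t^{-1}}\le s_0,\qquad\sum_{t:\,A_t=i}\log\big(1+\|X_t\|^2_{V_t^{-1}}\big)\le\gamma_{\rm A}.\tag{4}
$$

**Lemma 4** (Coverage). *Let $\zeta=2(1+s_0^2)\gamma_{\rm A}^2$. With probability at least $1-1/\gamma_{\rm A}$, we have $V_t^*\preceq\zeta V_t$ for all $t$.*

*Proof.* Let $Z=\sum_t\mathbf 1\{A_{t,*}=i\}\|X_t\|^2_{V_t^{-1}}$. By (a), $X_{t'}X_{t'}^\top\preceq\|X_{t'}\|^2_{V_{t'}^{-1}}V_t$ for $t'<t$. Hence $V_t^*\preceq(1+Z)V_t$ for all $t$.

Given $H_t$, the matrix $V_t$ is fixed and $A_{t,*}$ has the same law as $A_t$. By (c) and (4),

$$
\mathbb EZ=\mathbb E\sum_t\mathbf 1\{A_t=i\}\|X_t\|^2_{V_t^{-1}}\le(1+s_0^2)\gamma_{\rm A}.
$$

Thus $\mathbb E[1+Z]\le\zeta/\gamma_{\rm A}$, and Markov's inequality gives the claim. ∎

For non-zero $x$ and $x'$, let $\varrho(x,x')\in[0,1]$ be the sine of the angle between them. It equals the operator norm of the difference between the orthogonal projections onto the two lines, so it satisfies the triangle inequality. Fix $\eta>0$, and call $t$ a *near tie* if $-\eta\le g_t<0$. Let

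$$
S_t(r)=\sum_{t'<t}\mathbf 1\{t'\text{ is a near tie},\ \varrho(X_{t'},X_t)>r\}\,X_{t'}X_{t'}^\top .
$$

**Lemma 5** (Shift). *For $r>0$ and $q\in(0,1]$,*

$$
\mathbb P\big(S_t(r)\not\preceq qV_t^*\ \big|\ g_t\big)\le\frac{4d^{3/2}\eta\,\gamma_{\rm A}}{q\,r\,s_0}.
$$

*Proof.* If $d=1$, then $S_t(r)=0$. Otherwise, let $\mathcal D$ consist of an orthonormal basis of $X_t^\perp$ and its negatives. If $\varrho(X_{t'},X_t)>r$, then the component of $X_{t'}$ orthogonal to $X_t$ has norm above $r/2$. So some $\omega\in\mathcal D$ satisfies $\omega^\top X_{t'}\ge r/(2\sqrt d)$. Assign each such $t'<t$ to one such $\omega$. This gives deterministic classes $T_\omega$ and a corresponding decomposition $S_t(r)=\sum_\omega S_\omega$.

Fix $\omega$. Condition on $\Psi_*$, the other action parameters, and the component of $\theta_{*,i}$ orthogonal to $\omega$. This determines $g_t$, because $\omega\perp X_t$. The remaining coordinate $\xi=\omega^\top\theta_{*,i}$ is Gaussian with variance $s_0^2$. For $t'\in T_\omega$, the quantity $g_{t'}=g_{t'}(\xi)$ is affine in $\xi$, with slope at least $r/(2\sqrt d)$. Define

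$$
P(\xi)=\lambda I_d+\sum_{t'\in T_\omega}\mathbf 1\{g_{t'}(\xi)\ge0\}X_{t'}X_{t'}^\top,\qquad F(\xi)=\log\det P(\xi).
$$

The function $F$ is non-decreasing, and its total increase is at most $\gamma_{\rm A}$.

Let $h=2\sqrt d\,\eta/r$ and $Q_\omega=F(\xi+h)-F(\xi)\ge0$. Every near tie $t'\in T_\omega$ has $g_{t'}(\xi)<0\le g_{t'}(\xi+h)$. Using (b),

$$
P(\xi)+S_\omega\preceq P(\xi+h)\preceq e^{Q_\omega}P(\xi).
$$

Since $P(\xi)\preceq V_t^*$, we get $S_\omega\preceq(e^{Q_\omega}-1)V_t^*$. Also,

$$
\mathbb E[Q_\omega\mid g_t]\le\frac{h\gamma_{\rm A}}{\sqrt{2\pi}\,s_0},
$$

because $\int_{\mathbb R}(F(y+h)-F(y))\,dy\le h\gamma_{\rm A}$ and the conditional density of $\xi$ is at most $1/(\sqrt{2\pi}s_0)$.

Let $Q=\sum_\omega Q_\omega$. Then $S_t(r)\preceq(e^Q-1)V_t^*$ and $\mathbb E[Q\mid g_t]\le2d^{3/2}\eta\gamma_{\rm A}/(rs_0)$. Finally, $Q\le q/2$ implies $e^Q-1\le q$, so the claim follows from Markov's inequality. ∎

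### B.4 Counting Near Ties

The next lemma is deterministic.

**Lemma 6** (Multiscale count). *Let $\lambda>0$, $v\in(0,1]$ and $R_0\ge\max\{2,d^2\}$. For integers $h\ge0$, put $R_h=R_0^{2^h}$ and $r_h=v\sqrt\lambda\,R_h^2$. Let $z_1,\dots,z_N\in\mathbb R^d$ have norms in $[1/2,1]$, and let $U_1\succeq\lambda I_d$ and $U_{j+1}\succeq U_j+z_jz_j^\top$. Suppose that for all $j\in[N]$ and $h\ge0$,*

$$
\|z_j\|_{U_j^{-1}}\ge v,\qquad U_j\succeq R_h\sum_{l<j:\ \varrho(z_l,z_j)>r_h}z_lz_l^\top.\tag{5}
$$

*Then*

$$
N\le\frac{Cd}{v^2}\Big(\log R_0+\log\log\big(e+\tfrac1{v\sqrt\lambda}\big)\Big).
$$

*Proof.* Let $k=\lceil64/v^2\rceil$ and set aside the first $k$ indices. The *level* of $j>k$ is the least $h$ such that at least $k$ indices $l<j$ satisfy $\varrho(z_l,z_j)\le2r_h$. Since $\varrho\le1$ and $r_h\ge v\sqrt\lambda\,2^{2^{h+1}}$, at most $C\big(1+\log\log(e+1/(v\sqrt\lambda))\big)$ levels occur.

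Let $j$ have level $h$, and choose $k$ such indices $l$. The projection of $z_j$ onto the line of $z_l$ is $c_lz_l$ with $|c_l|\le2$, and it is within distance $2r_h$ of $z_j$. Let $\bar z_j$ be the average of these $k$ projections, and let $y_j=z_j-\bar z_j$. Then $\|y_j\|\le2r_h$. By the Cauchy–Schwarz inequality, $(x^\top\bar z_j)^2\le\frac4k\sum_{l<j}(x^\top z_l)^2$ for all $x$. Thus, for any $M\succ0$ and $R>0$,

$$
M\succeq R\sum_{l<j}z_lz_l^\top\quad\Longrightarrow\quad\|\bar z_j\|_{M^{-1}}\le\frac{v}{4\sqrt R}.\tag{6}
$$

We use the potential $\Phi_\tau(U)=\log\det(I_d+\tau U^{-1})$. It is non-negative and non-increasing in $U$, and it is at most $d\log(1+\tau/\lambda)$ when $U\succeq\lambda I_d$.

*Level $0$.* Take $\tau=64\lambda R_0^4$. By (6),

$$
\|z_j\|_{(U_j+\tau I_d)^{-1}}\le\frac v4+\frac{2r_0}{\sqrt\tau}=\frac v2 .
$$

By (a) and (c),

$$
\Phi_\tau(U_j)-\Phi_\tau(U_j+z_jz_j^\top)=\log\frac{1+\|z_j\|^2_{U_j^{-1}}}{1+\|z_j\|^2_{(U_j+\tau I_d)^{-1}}}\ge\log\frac{1+v^2}{1+v^2/4}\ge\frac{3v^2}8 .
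$$

Summing these decrements shows that at most $Cdv^{-2}\log R_0$ indices have level $0$.

*Level $h+1$.* Write $R=R_h$. For each $l$, at most $k$ indices $j$ of this level satisfy $\varrho(z_l,z_j)\le r_h$. Otherwise, the last of them would have $k$ predecessors within $2r_h$, and its level would be at most $h$.

Split the indices of this level, in order, into groups $J_1,\dots,J_G$ of size $2k$ and a remainder of size below $2k$. Let $W_g=U_{\min J_g}$ and fix $g\le G-2$. For each $l\le\max J_g$, at least half of the $j\in J_{g+1}$ have $\varrho(z_l,z_j)>r_h$. Averaging (5) therefore gives

$$
W_{g+2}\succeq\frac1{2k}\sum_{j\in J_{g+1}}U_j\succeq\frac R2\sum_{l\le\max J_g}z_lz_l^\top .
$$

Multiplying by $W_{g+2}^{-1}$ and taking traces, we get $\sum_{j\in J_g}\|z_j\|^2_{W_{g+2}^{-1}}\le2d/R$. So some $j\in J_g$ has $\|z_j\|_{W_{g+2}^{-1}}\le\frac v8\sqrt{d/R}$. For this $j$, (6) and $W_g\preceq U_j$ give

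$$
\|y_j\|_{W_{g+2}^{-1}}\le\frac v8\sqrt{\frac dR}+\frac v4\sqrt{\frac2R}\le\frac v2\sqrt{\frac dR},\qquad
\|y_j\|_{W_g^{-1}}\ge\|y_j\|_{U_j^{-1}}\ge\frac{3v}4 .
$$

Take $\tau=16\lambda R^9$ and $B_g=W_g^{-1}+\tau^{-1}I_d$. Since $\|y_j\|\le2r_{h+1}=2v\sqrt\lambda R^4$, we have $\|y_j\|^2/\tau\le v^2/(4R)$. Hence

$$
\frac{y_j^\top B_g\,y_j}{y_j^\top B_{g+2}\,y_j}\ge\frac{9v^2/16}{v^2d/(2R)}\ge\frac Rd\ge\sqrt R .
$$

As $B_{g+2}\preceq B_g$, fact (b) yields

$$
\Phi_\tau(W_g)-\Phi_\tau(W_{g+2})=\log\frac{\det B_g}{\det B_{g+2}}\ge\frac12\log R .
$$

The total decrease of the potential is at most $d\log(1+16R^9)\le14d\log R$. Summing over odd $g$ gives $G\le56d+2$. So this level contains at most $2k(G+1)\le Cd/v^2$ indices. Summing over the levels proves the lemma. ∎

**Lemma 7.** *Let $0<v\le\min\{1,\eta\}$ and $p\in(0,1]$. Let $N_i$ be the number of rounds with $A_t=i$, $0<\Delta_t\le\eta$ and $\tilde w_{t,i}\ge v$. Then*

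$$
\mathbb EN_i\le\frac{Cd}{v^2}\Big(\Lambda+\log\frac\eta{vp}+\log\log\big(e+\tfrac{s_0}v\big)\Big)+\frac{p\,n\eta}{s_0}.
$$

*Proof.* Take $R_0=8d^2\zeta\gamma_{\rm A}\eta/(vp)$, and define $R_h$ and $r_h=vR_h^2/s_0$ as in Lemma 6. Note that $\log R_0\le C\Lambda+\log(\eta/(vp))$.

Call $t$ *good* if $S_t(r_h)\preceq V_t^*/(\zeta R_h)$ for all $h\ge0$. By Lemma 5,

$$
\mathbb P(t\text{ is not good}\mid g_t)\le\sum_{h\ge0}\frac{4d^{3/2}\eta\gamma_{\rm A}\zeta}{vR_h}\le\frac p2\sum_{h\ge0}\frac{R_0}{R_h}\le p .
$$

Every round counted by $N_i$ is a near tie, because $g_t=-\Delta_t$ in that round. By Lemma 2, the expected number of near ties that are not good is at most $pn\eta/s_0$.

Let $t_1<\dots<t_N$ be the good counted rounds, and put $z_j=X_{t_j}$ and $U_j=V_{t_j}$. Action $i$ is taken in each of them, so $U_{j+1}\succeq U_j+z_jz_j^\top$. The first condition in (5) follows from (4). On the event in Lemma 4, the second holds as well:

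$$
R_h\sum_{l<j:\ \varrho(z_l,z_j)>r_h}z_lz_l^\top\preceq R_hS_{t_j}(r_h)\preceq V_{t_j}^*/\zeta\preceq U_j .
$$

So Lemma 6 bounds $N$ on this event.

The complement has probability at most $1/\gamma_{\rm A}$. By (4) and (c), we always have $N\le2\gamma_{\rm A}/v^2$. The complement thus adds at most $2/v^2$ to the expectation. ∎

### B.5 Proof of Theorem 4

Let $\mathcal R=dK\Lambda+\gamma_{\rm E}$, which is $\mathcal R^{\rm A}(n)+\mathcal R^{\rm E}$ in our units. For integers $j\ge0$, set

$$
\epsilon=\Big(\frac{s_0\mathcal R\sqrt{\log K}}n\Big)^{1/3},\qquad u_j=2^j\epsilon,\qquad a_j=4\sqrt{\log(8^jK^2)},\qquad v_j=\frac{u_j}{\sqrt2\,a_j}.
$$

Let $N_j^{\rm A}$ count the rounds with $0<\Delta_t\le2u_j$ and $\tilde w_{t,A_t}\ge v_j$. Let $N_j^{\rm E}$ count those with $\tilde w_{t,A_t}<v_j\le\bar w_{t,A_t}$. Every round with $0<\Delta_t\le2u_j$ and $w_{t,A_t}>u_j/a_j$ is counted by one of the two.

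If $0<D_t\le\epsilon$, then $\max_ig_{t,i}\le\epsilon$. Lemmas 2 and 3, together with $\sum_j8^{-j}u_j^2=2\epsilon^2$, give

$$
\begin{aligned}
\mathbb E\sum_t\Delta_t&\le\frac\epsilon2\sum_t\mathbb P\big(\max_ig_{t,i}\le\epsilon\big)+\sum_{j\ge0}u_j\sum_t\mathbb P(u_j<D_t\le2u_j)\\
&\le\frac{Cn\epsilon^2\sqrt{\log K}}{s_0}+2\sum_{j\ge0}u_j\,\mathbb E\big[N_j^{\rm A}+N_j^{\rm E}\big].
\end{aligned}\tag{7}
$$

**Scales with $v_j\le1$.** Lemma 1 and (c) give $N_j^{\rm E}\le3\gamma_{\rm E}/v_j^2$. Next, apply Lemma 7 to each action with $\eta=2u_j$, $v=v_j$ and $p=8^{-j}/K$. We have $\eta/(vp)=2\sqrt2\,a_j8^jK$ and $s_0/v_j\le Ca_j(ns_0^2)^{1/3}$. So both additional logarithms in Lemma 7 are at most $C(\Lambda+j)$, and

$$
\mathbb EN_j^{\rm A}\le\frac{CdK(\Lambda+j)}{v_j^2}+\frac{2\cdot8^{-j}nu_j}{s_0}.
$$

Moreover, $u_j/v_j^2=2a_j^2/u_j\le C(1+j)2^{-j}\log K/\epsilon$. The contribution of these scales to (7) is therefore at most

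$$
\frac{C\mathcal R\log K}\epsilon+\frac{Cn\epsilon^2}{s_0}.
$$

By the choice of $\epsilon$, this and the first term of (7) are at most $C(\log K)^{5/6}(n/s_0)^{1/3}\mathcal R^{2/3}$.

**Scales with $v_j>1$.** By (4) and Lemma 1, $N_j^{\rm A}\le CK\gamma_{\rm A}$ and $N_j^{\rm E}\le C\gamma_{\rm E}$. By (3), the first count is zero when $v_j>s_0$, and the second is zero when $v_j>s_\Psi$.

Let $\ell=\log\big(Kn(1+s_0)(1+s_\Psi/s_0)\big)$. For $s\in\{s_0,s_\Psi\}$, let $J$ be the largest $j$ with $v_j\le s$, if there is one. Then $2^J\epsilon\le Cs\sqrt{(1+J)\log K}$, which implies

$$
2^{J/2}\le Cs\sqrt{\log K}\,(n/s_0)^{1/3}\le Ce^{\ell}.
$$

Hence $J\le C\ell$ and $\sum_{j\le J}u_j\le2u_J\le2\sqrt2\,a_Js\le Cs\sqrt\ell$. Since $\gamma_{\rm A}\le Cd\ell$ and $\gamma_{\rm E}\le CdL\ell$, these scales contribute at most $Cd(Ks_0+Ls_\Psi)\ell^{3/2}=C\mathcal W(n)$.

This proves Theorem 4. Theorem 1 is the case $T=[n]$. ∎

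### B.6 Proof of Theorem 2

We return to the original units. Let $\rho_j=2^j\sqrt{\mathcal R_*/n}/\sigma_0$. Partition the rounds into $T_0=\{t:\|X_t\|\le\rho_0\}$ and $T_j=\{t:\rho_j/2<\|X_t\|\le\rho_j\}$ for $j\ge1$.

**Short contexts.** Rounds with $X_t=0$ have no regret. For the others, let $m_{t,i}=\mathbb E[f_{t,i}\mid H_t]$. Since $f_t$ and $f'_t$ are i.i.d. given $H_t$,

$$
\mathbb E\Delta_t=\mathbb E[f'_{t,A_t}-m_{t,A_t}]\le\mathbb E\Big[w_{t,A_t}\max_i\frac{|f'_{t,i}-m_{t,i}|}{w_{t,i}}\Big]\le\sqrt{C\log K\cdot\mathbb Ew_{t,A_t}^2},
$$

where the last step uses the Cauchy–Schwarz inequality and (d). By (3), $\sum_{t\in T_0}\tilde w^2_{t,A_t}\le n\rho_0^2\sigma_0^2=\mathcal R_*$. By Lemma 1, (c) and (3), $\sum_t\bar w_{t,A_t}^2\le(1+s_0^2+s_\Psi^2)\mathcal R^{\rm E}\le\mathcal R_*$. Another use of the Cauchy–Schwarz inequality bounds the regret in $T_0$ by $C\sqrt{n\mathcal R_*\log K}$.

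**Other contexts.** If $j\ge1$ and $T_j\ne\emptyset$, then $\rho_j\le2\sqrt{\kappa_x}$. Apply Theorem 4 to $T_j$ with $\rho_j^2$ in place of $\kappa_x$. With $y=\mathcal R_*/\sigma^2$, its action term is at most

$$
\sigma^2dK\big[\log\big(dK(1+4s_0^2)\big)+\log\log(e+4^jy)\big].
$$

We have $\log\log(e+4^jy)\le2j+\log(1+y)$ and $dK\log(1+y)\le dK\log(dK)+y$. So the action term is at most $Cj\mathcal R_*$. The regret in $T_j$ is then at most

$$
C(\log K)^{5/6}\,j^{2/3}2^{-j/3}\sqrt{n\mathcal R_*}+C\frac{\rho_j}{\sqrt{\kappa_x}}\mathcal W(n).
$$

Summing over $j\ge1$ with $\rho_j\le2\sqrt{\kappa_x}$ proves the theorem. ∎

## C LOWER BOUND PROOFS

### C.1 A General Construction

A *passage* is a tuple $(i,j,p,p',\omega)$. Here $i\ne j$ are actions, $\omega$ is a standard basis vector, and the path $x(\tau)=p+\tau p'$ satisfies $1\le\|x(\tau)\|^2\le3$ for $\tau\in[0,1]$. We consider a list of passages indexed by $q\in[P]$, such that each $\omega_q$ is orthogonal to all the paths.

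Fix $a>0$. For passage $q$ with actions $(i,j)$, let $E_q$ be the open set of parameters $\Theta$ with the following properties.

- **(E1)** $x_q(\tau)^\top(\theta_i-\theta_j)=\alpha(\tau-\tau_0)$ for some $\alpha\in(a,2a)$ and $\tau_0\in(0,1)$.
- **(E2)** At $x_q(\tau_0)$, every other action is strictly worse than $i$ and $j$.
- **(E3)** $\beta:=\omega_q^\top(\theta_j-\theta_i)>0$.
- **(E4)** Action $i$ is strictly suboptimal on the whole path of every $q'<q$ with $\omega_{q'}=\omega_q$.

**Proposition 3.** *If $\mathbb P(\Theta_*\in E_q)\ge\pi_0>0$ for all $q$, then both claims of Theorem 3(a) hold with $c_0=c\,\pi_0P^{2/3}\sigma^{4/3}a^{-1/3}$.*

*Proof.* **Contexts.** Take $M=1$ for the claim about all policies, and $M=\lfloor\frac12\log\log n\rfloor$ for the claim about meTS. For $l\in[M]$, define

$$
m=\Big\lfloor\frac n{PM}\Big\rfloor,\qquad\epsilon=\Big(\frac{\sigma^2a}m\Big)^{1/3},\qquad h_l=\epsilon^{\,3\cdot4^{\,l-M-1}},\qquad\delta_l=\frac\epsilon{h_l}.
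$$

Then $h_l=h_{l-1}^4$, and $\epsilon<\delta_1<\dots<\delta_M=\epsilon^{1/4}$ for large $n$.

Go through the triples $(q,\tau,l)\in[P]\times\{1/m,2/m,\dots,1\}\times[M]$ in lexicographic order. For each, present $x_q(\tau)+\delta_l\omega_q$ divided by its norm, which lies in $[1,2]$. Fill any remaining rounds with arbitrary unit vectors. We call the $m$ rounds with a given $(q,l)$ a *track*.

Choose compact sets $F_q\subset E_q$ of probability at least $\pi_0/2$. Below, $C_F$ denotes constants that depend on these sets, the passages and the model. Neither they nor the thresholds for "large $n$" depend on the policy.

**Squared regret.** Let $Q(\Theta)=\mathbb E[\sum_t\Delta_t^2\mid\Theta_*=\Theta]$. We first show that we may assume

$$
h_1^2\Big(M+\mathbb E\big[Q(\Theta_*)\mathbf 1\{\Theta_*\in F_q\}\big]\Big)\to0.\tag{8}
$$

Let $M=1$. It suffices to consider policies with $\mathcal{BR}(n)\le n^{2/5}$. On $F_q$ we have $\Delta_t\le C_F$, so the expectation in (8) is at most $C_Fn^{2/5}$. Since $h_1^2=\epsilon^{3/2}=O(n^{-1/2})$, (8) holds uniformly over these policies.

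Now consider meTS, and let $\xi_t=\max_i|f_{t,i}-f'_{t,i}|/w_{t,i}$. Then $\Delta_t\le D_t\le\xi_t(w_{t,A_t}+w_{t,A_{t,*}})$. Each ratio in $\xi_t$ is the absolute value of an $\mathcal N(0,2)$ variable, so $\mathbb E[\xi_t^2\mathbf 1\{\xi_t^2>8\log n\}]=O(1/n)$. The widths are bounded by (3), and $w_{t,A_t}$ and $w_{t,A_{t,*}}$ have the same law. Thus

$$
\mathbb E\Delta_t^2\le32\log n\cdot\mathbb Ew^2_{t,A_t}+O(1/n).
$$

Lemma 1, (4) and (c) give $\sum_tw_{t,A_t}^2=O(\log n)$, so $\mathbb EQ(\Theta_*)=O(\log^2n)$. On the other hand, $4^M\le(\log n)^{\log2}$, so $\log(1/h_1)=3\cdot4^{-M}\log(1/\epsilon)=\Omega((\log n)^{0.3})$. This proves (8).

**Two nearby parameters.** Fix a track $(q,l)$, and let $\mathrm{Reg}(\Theta)$ be the expected regret on it given $\Theta_*=\Theta$. Take $\Theta\in F_q$, and obtain $\Theta'$ by adding $h_l\omega_q$ to $\theta_i$.

For $l'\in[M]$, put $\tau_{l'}=\tau_0+\beta\delta_{l'}/\alpha$. Before normalization, the advantage of $i$ over $j$ on track $(q,l')$ is $\alpha(\tau-\tau_{l'})$ under $\Theta$. On track $(q,l)$, it is larger by $h_l\delta_l=\epsilon$ under $\Theta'$.

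Let $W$ be the set of rounds of track $(q,l)$ with $\epsilon/3\le\alpha(\tau_l-\tau)\le2\epsilon/3$. For large $n$, this interval of $\tau$ lies in $(0,1)$, and $|W|\ge m\epsilon/(7a)$. In each round of $W$, action $i$ has regret at least $\epsilon/6$ under $\Theta$. Under $\Theta'$, action $j$ has regret at least $\epsilon/6$. By (E2) and compactness, so does every other action different from $i$.

Apply (e) to the event that $i$ is taken in at least half of $W$. This gives

$$
\mathrm{Reg}(\Theta)+\mathrm{Reg}(\Theta')\ge\frac{|W|\epsilon}{24}e^{-\mathrm{KL}}\ge\frac{\sigma^2}{168\,\epsilon}e^{-\mathrm{KL}},\tag{9}
$$

where KL is the divergence between the laws of the history through round $\max W$ under $\Theta$ and $\Theta'$. By the chain rule,

$$
\mathrm{KL}=\frac{h_l^2}{2\sigma^2}\,\mathbb E_\Theta\sum_{t\le\max W}\mathbf 1\{A_t=i\}(\omega_q^\top X_t)^2 .
$$

**Bounding the divergence.** Passages with $\omega_{q'}\ne\omega_q$ contribute nothing, and the rounds of passage $q$ in the sum all have $\tau\le\tau_l$. For large $n$, the contributing rounds fall into five groups.

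1. In earlier passages with $\omega_{q'}=\omega_q$, action $i$ has regret at least $1/C_F$, by (E4) and compactness.
2. On tracks $(q,l')$ with $l'>l$, it has regret at least $\beta(\delta_{l'}-\delta_l)/2\ge\beta\delta_{l'}/4$. Here we used $\delta_l/\delta_{l+1}=h_l^3\le1/2$.
3. On tracks $(q,l')$ with $l'<l$ and $\tau\le\tau_0-\delta_l$, it has regret at least $a\delta_l/2\ge a\delta_{l'}/2$.
4. The other rounds on tracks $(q,l')$ with $l'<l$ number at most $C_FMm\delta_l$.
5. The remaining rounds are on track $(q,l)$.

In groups 1–3, $(\omega_q^\top X_t)^2\le C_F\Delta_t^2$ whenever $A_t=i$. They contribute at most $C_Fh_1^2Q(\Theta)$. Since $m\epsilon^3=\sigma^2a$, group 4 contributes at most

$$
C_FMm\,\delta_lh_l^2\delta_{l-1}^2=C_FMm\epsilon^3\,\frac{h_l}{h_{l-1}^2}\le C_FMh_1^2 .
$$

In group 5, each round with $A_t=i$ contributes at most $\epsilon^2/(2\sigma^2)$. If $\alpha(\tau_l-\tau)\ge\epsilon$, such a round has regret at least $\epsilon/2$, so their expected number is at most $2\mathrm{Reg}(\Theta)/\epsilon$. The group has at most $m\epsilon/a+1\le2\sigma^2/\epsilon^2$ other rounds. Altogether,

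$$
\mathrm{KL}\le1+\frac{\epsilon\,\mathrm{Reg}(\Theta)}{\sigma^2}+C_Fh_1^2\big(Q(\Theta)+M\big).
$$

**Averaging over the prior.** By (8) and Markov's inequality, the last term is at most one on a subset of $F_q$ of probability at least $\pi_0/4$, for large $n$. On this subset, either $\mathrm{Reg}(\Theta)\ge\sigma^2/\epsilon$ or $\mathrm{KL}\le3$. In both cases, using (9) in the second, $\mathrm{Reg}(\Theta)+\mathrm{Reg}(\Theta')\ge c\sigma^2/\epsilon$.

The map $\Theta\mapsto\Theta'$ is a translation of length $h_l\le h_1\to0$, and the prior density is positive and continuous. For large $n$, its value at any $\Theta\in F_q$ is thus at most twice its value at $\Theta'$. Integrating gives $3\,\mathbb E\,\mathrm{Reg}(\Theta_*)\ge c\pi_0\sigma^2/\epsilon$. The $PM$ tracks are disjoint, so

$$
\mathcal{BR}(n)\ge\frac{c\,\pi_0PM\sigma^2}\epsilon\ge c\,\pi_0(PM)^{2/3}\Big(\frac{\sigma^4n}a\Big)^{1/3}.\qquad∎
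$$

### C.2 Proof of Theorem 3

**Part (a).** Use the single passage $(1,2,\mathbf e_1,\mathbf e_2,\mathbf e_3)$ and $a=1$. The open set $E_1$ contains the point with $\theta_1=-\frac34\mathbf e_1+\frac32\mathbf e_2-\mathbf e_3$, $\theta_2=0$, and $\theta_k=-\mathbf e_1$ for $k\ge3$. The prior density is positive everywhere, so $\mathbb P(\Theta_*\in E_1)>0$ and Proposition 3 applies.

**Part (b).** Let $d'=\lfloor d/3\rfloor$, and let $B$ be a large constant that does not depend on $n$. Take $b_i=(i,i^2)/B$, and let the prior means of the two effects be

$$
B^2\sum_{k=1}^{d'}\mathbf e_{3k-1}\qquad\text{and}\qquad-\frac{B^2}{2K}\sum_{k=1}^{d'}\mathbf e_{3k-2}.
$$

The prior mean reward of action $i$ at $\mathbf e_{3k-2}+\phi\,\mathbf e_{3k-1}$ is then

$$
B\Big(i\phi-\frac{i^2}{2K}\Big)=\frac B{2K}\big(K^2\phi^2-(i-K\phi)^2\big).\tag{10}
$$

Let $\phi_i=(i-\frac12)/K$ and $a=\sigma_0$. For each $k\in[d']$, and for $i=2,\dots,K$ in increasing order, use the passage

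$$
\Big(i,\ \ i-1,\ \ \mathbf e_{3k-2}+\phi_i\mathbf e_{3k-1},\ \ \frac{3\sigma_0}{2B}\mathbf e_{3k-1},\ \ \mathbf e_{3k}\Big).
$$

There are $P=d'(K-1)\ge dK/10$ passages. As $B\to\infty$, we have $\kappa_b\to0$, and $\Theta_*-\mathbb E\Theta_*$ converges in law to $\mathcal N(0,\sigma_0^2I_{Kd})$. We now check the four conditions for one passage.

The slope $\alpha$ converges in probability to $3\sigma_0/2$. The advantage of $i$ over $i-1$ at $\tau=0$ is a centered Gaussian with limiting variance $2(1+\phi_i^2)\sigma_0^2\le4\sigma_0^2$. We have $\tau_0\in(0,1)$ exactly when this advantage lies in $(-\alpha,0)$. So the limiting probability of (E1) is at least $\frac12-\bar\Phi(3/4)>0.27$.

Condition (E3) involves a different coordinate. It is independent of (E1) and has probability $1/2$.

By (10), on the path of passage $(k,i)$, the mean reward of every action other than $i-1$ and $i$ is lower than theirs by at least $B/K-O(1)$. The same holds on the earlier passages with this $k$, where $i$ is one of the other actions. Thus (E2) and (E4) hold with probability tending to one.

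For large $B$, every $E_q$ therefore has probability at least $1/8$, and $\kappa_b\sigma_\Psi^2\le\sigma_0^2$. Proposition 3 gives the stated constant. ∎

### C.3 Proof of Proposition 2

**Part (a).** Reveal $n$ independent rewards of every action in advance. Any policy can be simulated from these data. A sufficient statistic is $U=(U_i)_{i\in[K]}$, where $U_i$ is the sum of the rewards of action $i$ divided by $\sqrt n$. It equals $\mathbf e_1^\top\theta_{*,i}$ plus $\mathcal N(0,\sigma^2)$ noise, so the joint law of $(\Theta_*,U)$ does not depend on $n$. The expected regret in each round is at least

$$
n^{-1/2}\Big(\mathbb E\max_i\mathbf e_1^\top\theta_{*,i}-\mathbb E\max_i\mathbb E[\mathbf e_1^\top\theta_{*,i}\mid U]\Big).
$$

The difference is a positive constant, because the posterior given $U$ has full support.

**Part (b).** Choose a unit vector $X_t$ orthogonal to $\mathbb E[\theta_{*,1}-\theta_{*,2}\mid H_t]$. The prior covariance of $\Theta_*$ is at least $\sigma_0^2I_{2d}$, so its posterior precision is at most $(\sigma_0^{-2}+n\sigma^{-2})I_{2d}$. Given $H_t$, the difference $f_{t,1}-f_{t,2}$ is thus a centered Gaussian with variance at least $2/(\sigma_0^{-2}+n\sigma^{-2})$. The conditional regret of either action is its standard deviation divided by $\sqrt{2\pi}$. Hence

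$$
\mathcal{BR}(n)\ge\frac n{\sqrt{\pi(\sigma_0^{-2}+n\sigma^{-2})}}=\Omega(\sqrt n).\qquad∎
$$
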